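# Change in the mean on an unknown segment via a Gumbel theorem for self-normalized increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n$ be the maximum, over all subintervals of an i.i.d. sample of size $n$, of half the squared self-normalized sum. No moments and no minimal window length are assumed. We show that $M_n=O_P(\log n)$ if and only if the distribution satisfies the truncated mean condition that characterizes tightness of Student's statistic. In that case $M_n-u_n$ is tight, with $u_n$ given by a single integral formula. Under an additional non-lattice condition the limit is Gumbel. Both conditions hold for every continuous centered law in the domain of attraction of the normal law (DAN) or of a stable law of index greater than one. For continuous laws in these domains, the same limit holds for a Welch-type statistic that tests for a changed segment when the mean is unknown. For continuous laws in DAN, estimating the centering gives a test that is asymptotically distribution-free, whether or not the variance is finite.

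## 1. Introduction and main results

Let $X,X_1,X_2,\dots$ be i.i.d. non-degenerate real random variables, and write $(i,j]=\{i+1,\dots,j\}$. The statistical problem behind this paper is to test

$$H_0:\ X_1,\dots,X_n\text{ are i.i.d. with an unknown mean }\mu$$

against the changed segment alternative

$$H_A:\ \text{the mean takes one value on a proper subinterval of }(0,n]\text{ and another value off it.}$$

If the segment touches an end of the sample, this is the problem of at most one change (see Csörgő and Horváth (1997)). For that problem, Csörgő and Hu (2013) compare the means before and after each time $k$ by a two-sample statistic in which each side supplies its own variance. Building on Csörgő, Szyszkowicz and Wang (2003), they study its maximum on a subclass of DAN that contains laws with infinite variance. They obtain a Gumbel limit with the Gaussian norming constants.

When both ends of the segment are unknown, the maximum runs over all intervals. Short intervals then dominate, and invariance principles no longer determine the limit. Three cases are known for sums divided by the square root of the length of the interval.

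- Siegmund and Venkatraman (1995) found a Gumbel limit for normal observations.
- Kabluchko and Wang (2014) treated laws with exponential moments. They distinguish four regimes, each with its own assumptions and normalization.
- Mikosch and Račkauskas (2010) obtained Fréchet limits for regularly varying tails.

Less is known when each interval is normalized by its own sum of squares. Csörgő, Lin and Shao (1994) and Shao (1997) proved strong laws for such increments. Walther and Perry (2022) calibrated a self-normalized scan by conservative bounds under symmetry. Armstrong and Chan (2016) obtained an extreme value limit for a Studentized scan with light tails and a minimal window. Chan and Lai (2003) treated nonlinear scans by saddlepoint methods, using exponential moments.

Our aim is to find the limit distribution of the unrestricted self-normalized scan without any moment assumption. For a finite set $A$ of indices put

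$$S_A=\sum_{i\in A}X_i,\qquad V_A^2=\sum_{i\in A}X_i^2,\qquad G_A=\frac{S_A^2}{2V_A^2},\qquad M_n=\max_{0\le i<j\le n}G_{(i,j]},$$

where $0/0=0$. With $w(y)=y-y^2/2$ and $W_b(A)=\sum_{i\in A}w(bX_i)$, we have

$$G_A=\sup_{b\ne0}W_b(A).\tag{1.1}$$

Since $w\le 1/2$, the function $\varphi_b(t)=Ee^{tw(bX)}$ is finite for $t\ge0$, whatever the law of $X$. Define

$$\theta(b)=\sup\{t\ge0:\varphi_b(t)\le1\},\qquad \theta_*=\inf_{b\neq0}\theta(b).$$

If $0<\theta(b)<\infty$, then $\varphi_b(\theta(b))=1$. In this case let $\tilde P_b$ make the $X_i$ i.i.d. with law $e^{\theta(b)w(bx)}P(X\in dx)$, and put $m(b)=\tilde E_bw(bX)>0$ and

$$K(b)=\frac1{\theta(b)m(b)}\exp\Big\{-2\sum_{k=1}^\infty\frac1kE\min\big(1,e^{\theta(b)W_b(0,k]}\big)\Big\}.\tag{1.2}$$

Set $K(b)=0$ if $\theta(b)=\infty$. When $\theta_*>0$, define

$$\Lambda(u)=\Big(\frac{\theta_*u}{\pi}\Big)^{1/2}J(u),\qquad J(u)=\int_{\mathbb R\setminus\{0\}}K(b)e^{-\theta(b)u}\,\frac{db}{|b|}.\tag{1.3}$$

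Finally, write $q(b)=E\min(b^2X^2,1)$ and $l(x)=EX^2I(|X|\le x)$. We use two conditions:

$$\sup_{b\ne0}\frac{|E\,bXI(|bX|\le1)|}{q(b)}<\infty,\tag{T}$$

$$\liminf_{k\to\infty}\frac{\tilde E_{b_k}\{1-\cos(t\,w(b_kX))\}}{q(b_k)}>0\quad\text{whenever }t\ne0\text{ and }\theta(b_k)\to\theta_*.\tag{N}$$

**Theorem 1.1.** *(a) If (T) fails, then $M_n/\log n\to\infty$ in probability.*

*(b) If (T) holds, then $0<\theta_*<\infty$. The largest root $u_n$ of $n\Lambda(u)=1$ satisfies $u_n\sim\theta_*^{-1}\log n$, and $M_n-u_n$ is tight.*

*(c) If (T) and (N) hold, then*

$$\lim_{n\to\infty}P\big(\theta_*(M_n-u_n)\le t\big)=\exp(-e^{-t}),\qquad t\in\mathbb R.$$

*Moreover, let $\zeta(u)=\inf\{n:M_n\ge u\}$. As $u\to\infty$, $\Lambda(u)\zeta(u)$ converges in law to a standard exponential variable, and $E\zeta(u)\sim1/\Lambda(u)$.*

**Remark 1.** By Griffin (2002), (T) is equivalent to tightness of $S_{(0,n]}/V_{(0,n]}$. It holds for every symmetric law, and for every centered law in the domain of attraction of a stable law of index $\alpha\in(1,2]$. The case $\alpha=2$ is DAN. These domains also satisfy Feller's condition

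$$\limsup_{x\to\infty}x^2P(|X|>x)/l(x)<\infty.\tag{F}$$

Under (T) and (F), condition (N) holds as soon as $X$ is not purely discrete (Lemma 2.2).

We return to $H_0$. Let $\bar X_A$ be the mean over $A$, let $\bar X=\bar X_{(0,n]}$, and put $Q_A=\sum_{i\in A}(X_i-\bar X)^2$. For a nonempty proper subinterval $I$ of $(0,n]$, with complement $I^c$, define

$$T_{I,n}=\frac{\bar X_I-\bar X_{I^c}}{\big(Q_I/|I|^2+Q_{I^c}/|I^c|^2\big)^{1/2}},\qquad \hat M_n=\max_I\tfrac12T_{I,n}^2 .$$

This is the changed segment analogue of the statistic of Csörgő and Hu (2013). We take both sums of squares about the overall mean, because a short window of nearly equal values would otherwise have an almost vanishing denominator. In the next two theorems, $M_n$, $\theta_*$, $u_n$ and (N) refer to $X-\mu$.

**Theorem 1.2.** *Assume $H_0$ and $P(X=\mu)=0$. Let $X$ be in the domain of attraction of a stable law of index $\alpha\in(1,2]$. Then $\hat M_n-M_n\to0$ in probability. If (N) holds, in particular if $X$ is continuous, then*

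$$\lim_{n\to\infty}P\big(\theta_*(\hat M_n-u_n)\le t\big)=\exp(-e^{-t}),\qquad t\in\mathbb R.$$

The constants depend on the law of $X$, but they can be estimated accurately enough. Let $\hat\Lambda_n$ be (1.3) computed for the empirical distribution of $X_1-\bar X,\dots,X_n-\bar X$. In doing so, restrict both the integral and the infimum defining $\theta_*$ to $n^{-1/20}\le|b|\le n^{1/20}$.

**Theorem 1.3.** *Assume $H_0$, $X\in\mathrm{DAN}$, $P(X=\mu)=0$ and (N). Then $1-\exp\{-n\hat\Lambda_n(\hat M_n)\}$ converges in law to the uniform distribution on $(0,1)$.*

Rejecting for small values of this quantity thus gives a test of asymptotically exact level for every continuous law in DAN.

Formula (1.3) covers quite different behaviors. Put $h_0(y)=1-e^{-y^2/2}\cosh y$ and $\kappa_p=p\int_0^\infty h_0(y)y^{-p-1}dy$.

**Corollary 1.1.** *Let $X\in\mathrm{DAN}$ and $EX=0$, and write $\sigma^2=EX^2$. Then $\theta_*\le1$, with equality if and only if $E\exp(bX-b^2X^2/2)\le1$ for all real $b$.*

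*(i) If $E|X|^3<\infty$ and $EX^3\ne0$, then $\theta_*<1$.*

*(ii) If $X$ is symmetric, then $\theta_*=1$ and (N) holds. If also $EX^4<\infty$, then*

$$u_n=\log n-\tfrac12\log\log n+\log\frac{3\sigma^4}{\sqrt\pi\,EX^4}+o(1).$$

*(iii) If $X$ is symmetric and $P(|X|>x)\sim cx^{-p}$ with $2<p<4$, then, with $a=2c\kappa_p/\sigma^2$,*

$$u_n=\log n+\Big(\frac12-\frac2{p-2}\Big)\log\log n+\log\frac{\sigma^2\,\Gamma(p/(p-2))}{2\sqrt\pi\,a^{2/(p-2)}}+o(1).$$

*If instead $p=2$, so that the variance is infinite, then $u_n=\log n-(1+o(1))(8\kappa_2\log n)^{1/2}$.*

**Remark 2.** The Gaussian critical values for $M_n$ are $(1+o(1))\log n$. By (i), with skewed observations they are exceeded under the null with probability tending to one, however many moments exist. So for a changed segment, self-normalization removes the moment conditions but does not restore the Gaussian constants.

**Remark 3.** The linearization (1.1) is standard for self-normalized sums (Shao (1997); de la Peña, Klass and Lai (2007)). For fixed $b$, the maximum of $W_b$ over intervals is the maximal segmental score of Iglehart (1972) and Karlin and Dembo (1992), and $K(b)$ is their constant. We need their asymptotics uniformly in $b$, including $b\to0$. To maximize over $b$, we compute the expected size of the set of $b$ for which this score is large, and then invert an Abel transform. This step is in the spirit of the sojourn method of Berman (1982) and the mixture method of Siegmund and Yakir (2000). It makes local limit theorems and assumptions on the shape of $\theta(\cdot)$ unnecessary.

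We leave the following open.

**Question 1.** Is (N) necessary for the Gumbel limit in Theorem 1.1? Kabluchko and Wang (2014) expect convergence to fail in the lattice case of their problem.

## 2. Proofs of Theorems 1.1–1.3 and Corollary 1.1

We extend the sample to a two-sided i.i.d. sequence. Positive constants $c,C$ may change from line to line. They never depend on $b$, $u$ or $n$. When $b$ is understood, we drop it from the notation and write $y=bX$, $w=w(y)$ and $W_k=W_b(0,k]$. Put

$$L_N(b)=\max_{0\le i<j\le N}W_b(i,j],\qquad \lambda(db)=db/|b|.$$

By (1.1), $G_{A\cup A'}\le G_A+G_{A'}$ for disjoint sets. If $S_A\neq0$ and $b_A=S_A/V_A^2$, then $W_{rb_A}(A)=(2r-r^2)G_A$. Hence, for $v>0$,

$$\lambda\{b:W_b(A)\ge v\}=\Psi(G_A,v),\qquad \Psi(g,v)=I(g>v)\int_v^g\frac{dz}{z\sqrt{1-z/g}}.\tag{2.1}$$

Since $\Psi(g,v)\ge2\sqrt{1-v/g}$ for $g>v$, every finite family $\mathcal A$ of sets satisfies

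$$I\Big(\max_{A\in\mathcal A}G_A\ge u\Big)\le\sqrt u\;\lambda\Big\{b:\max_{A\in\mathcal A}W_b(A)\ge u-1\Big\},\qquad u\ge2.\tag{2.2}$$

For finite $t\in(0,\theta(b)]$, the process $e^{tW_k}$ is a supermartingale, so

$$P\Big(\sup_{k\ge0}W_k\ge x\Big)\le e^{-tx}.\tag{2.3}$$

The proof of Theorem 1.1 rests on nine lemmas.

**Lemma 2.1.** *We always have $\theta_*<\infty$, and $\theta_*>0$ if and only if (T) holds.*

**Proof.** For some $b$ we have $P(0<bX<2)>0$, and then $\theta(b)<\infty$.

Let $\theta_*>0$. Take expectations in

$$e^{\theta_*w}-1\ge\theta_*(y-y^2/2)I(|y|\le1)-I(|y|>1).$$

This gives $EyI(|y|\le1)\le(1/2+1/\theta_*)q(b)$. The same bound holds for $-b$, which proves (T).

Conversely, let $D$ be the supremum in (T). Put $R=\max(4,8D)$ and $t=1/(4R^2)$. Applying (T) at $b/R$ gives

$$|EyI(|y|\le R)|\le(D/R)Ey^2I(|y|\le R)+DR\,P(|y|>R).$$

For $|y|\le R$ we have $e^{tw}-1\le tw+t^2R^2y^2$. For $|y|>R$ we have $e^{tw}-1\le-tR^2/8$. Therefore

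$$\frac{\varphi_b(t)-1}{t}\le\Big(\frac DR-\frac14\Big)Ey^2I(|y|\le R)+\Big(DR-\frac{R^2}8\Big)P(|y|>R)\le0,$$

and $\theta_*\ge t$. $\square$

In the remaining lemmas we assume (T).

**Lemma 2.2.** *We have $\theta(b)\to\infty$ as $|b|\to\infty$. If $b_k\to b\neq0$ and $\theta(b_k)\to\theta_*$, then $\theta(b)=\theta_*$. Condition (N) holds if (F) holds and no variable $w(bX)$ with $\theta(b)=\theta_*$ is concentrated on a lattice $h\mathbb Z$.*

**Proof.** For $t>0$ we have $\varphi_b(t)\to P(X=0)<1$ as $|b|\to\infty$. This proves the first claim.

In the second claim, continuity gives $\varphi_b(\theta_*)=1$. Condition (T) excludes $w(bX)=0$ a.s., since $X$ would then be bounded with nonzero mean. So $\varphi_b$ is strictly convex and $\theta(b)=\theta_*$.

For (N), we may assume that $b_k$ converges. If the limit is nonzero, the ratio in (N) has a positive limit by the lattice assumption. If $b_k\to0$, fix $\varepsilon<1$ with $|t|\varepsilon\le1/2$. The numerator is at least $cb_k^2l(\varepsilon/|b_k|)$. By (F), $q(b_k)\le q(b_k/\varepsilon)\le Cb_k^2l(\varepsilon/|b_k|)$. $\square$

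Let $B=\{b:\theta(b)\le2\theta_*\}$.

**Lemma 2.3.** *Uniformly for $b\in B$, we have $m\asymp\tilde Ey^2\asymp q$ and*

$$\tilde E(y^4+w^2)\le Cq,\qquad\varphi_b(\theta/2)\le1-cq,\qquad\varphi_b(2\theta)\le1+Cq.$$

*Moreover, $\tilde Ey\sim\tilde Ey^2\sim2m$ as $\theta(b)\to\theta_*$.*

**Proof.** Let $r=\tilde Ey/\tilde Ey^2$, so that $m=(r-1/2)\tilde Ey^2$ and $r>1/2$. Since $\theta(rb)\ge\theta_*$, Jensen's inequality gives

$$1\ge Ee^{\theta_*w(ry)}=\tilde Ee^{\theta_*w(ry)-\theta w(y)}\ge\exp\{\theta_*r^2\tilde Ey^2/2-\theta m\}.$$

Thus $(r-1)^2\le(\theta/\theta_*-1)(2r-1)$. It follows that $|r-2|\le\sqrt2$ on $B$, and that $r\to1$ as $\theta\to\theta_*$. This proves $m\asymp\tilde Ey^2$ and the last assertion.

Next, $1-e^z+ze^z\asymp\min(z^2,1)$ for $z\le\theta_*$. Hence

$$\theta m=E(1-e^{\theta w}+\theta we^{\theta w})\asymp E\min(w^2,1).$$

Pointwise, $\min(y^2,1)\asymp\min(w^2,1)+y^2e^{\theta w}$, so $q\asymp m$. The remaining claims follow from $(y^4+w^2)e^{\theta w}\le C\min(y^2,1)$ and the identities

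$$2\{1-\varphi_b(\theta/2)\}=E(1-e^{\theta w/2})^2,\qquad\varphi_b(2\theta)-1=E(1-e^{\theta w})^2.\qquad\square$$

Applying the maximal inequality to the supermartingale $e^{\theta W_k/2}$, we obtain

$$P\Big(\sup_{k\ge j}W_k\ge0\Big)\le(1-cq)^j,\qquad b\in B.\tag{2.4}$$

We now recall some fluctuation theory (Feller (1971), Chapter XII), valid whenever $0<\theta(b)<\infty$. Put

$$p_0=P(W_k\le0\ \text{for all }k\ge1),\qquad p_1=\tilde P(W_k>0\ \text{for all }k\ge1).$$

The Sparre Andersen formulas are

$$\log p_0=-\sum_kk^{-1}P(W_k>0),\qquad \log p_1=-\sum_kk^{-1}\tilde P(W_k\le0).$$

They turn (1.2) into $K=(p_0p_1)^2/(\theta m)$. Let $\xi\in(0,1/2]$ be the first strict ascending ladder height under $\tilde P$. Duality and Wald's identity give $\tilde E\xi=m/p_1$. A change of measure gives $p_0=1-\tilde Ee^{-\theta\xi}$. Let $Y$ have density $\tilde P(\xi>x)/\tilde E\xi$ on $(0,1/2)$. Then

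$$\chi(b):=Ee^{-\theta Y}=\frac{p_0p_1}{\theta m}\in[e^{-\theta/2},1],\qquad K=p_0p_1\chi=\theta m\chi^2.\tag{2.5}$$

Write $\omega(b)=Ew(bX)^+$. From (2.5) and Lemma 2.3,

$$K\le\theta e^{\theta/2}\omega\ \text{ if }\theta<\infty,\qquad K\asymp p_0p_1\asymp q\ \text{ on }B.\tag{2.6}$$

**Lemma 2.4.** *We have $\int\omega\,d\lambda\le1$, and $\int_{\{q\le\varepsilon\}}\omega\,d\lambda\le\sqrt\varepsilon$ for small $\varepsilon$. For $v\ge1$ and finite $t\in(0,\theta(b)]$,*

$$P(L_N(b)\ge v)\le N\omega(b)(1+tv)e^{-t(v-1/2)}.\tag{2.7}$$

*Consequently,*

$$P(M_N\ge u)\le CNu^{3/2}e^{-\theta_*u},\qquad u\ge2.\tag{2.8}$$

**Proof.** For every $x$, we have $\int_{|b|\le\beta}w(bx)^+\lambda(db)\le\min(\beta|x|,1)$. Also $E\min(\beta|X|,1)\le q(\beta)^{1/2}$. Since $q$ is even, continuous and nondecreasing in $|b|$, the first two claims follow.

If $W_b(I)\ge v$, then $\sum_{j\in I}w(bX_j)^+\ge1$. Moreover, for every $j\in I$,

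$$Z_j:=\sup_{k\le j-1}W_b(k,j-1]+\sup_{k\ge j}W_b(j,k]\ge v-1/2.$$

Hence $I(L_N\ge v)\le\sum_{j=1}^Nw(bX_j)^+I(Z_j\ge v-1/2)$. The variable $Z_j$ is independent of $X_j$. By (2.3), it is stochastically smaller than a sum of two independent exponential variables of rate $t$. This proves (2.7), and (2.8) follows from (2.2). $\square$

By (2.6), $J(u)$ is finite and continuous for $u\ge1$, and $J(u)\le Ce^{-\theta_*u}$. The set $\{\theta<t\}=\{b:\varphi_b(t)>1\}$ is open, and it is nonempty for $t>\theta_*$. Therefore

$$u^{-1}\log J(u)\to-\theta_*.\tag{2.9}$$

Define $\delta=\delta(u)$ by $\delta^2=|\theta_*+u^{-1}\log J(u)|+u^{-1}\log u$. Then $\delta\to0$ and $\delta u\ge\sqrt u$. For all fixed $k,c>0$,

$$u^ke^{-\theta_*u-c\delta u}=o(J(u)).\tag{2.10}$$

Put

$$B_u=\{b:\theta(b)\le\theta_*+\delta,\ q(b)\ge e^{-\delta u}\},\qquad N_0=\lceil e^{2\delta u}\rceil,\qquad N=\lceil e^{4\delta u}\rceil.$$

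In Lemmas 2.5, 2.7 and 2.8, $u\to\infty$ and $v=u+O(1)$.

**Lemma 2.5.** *Uniformly in $n\ge1$,*

$$\int_{B_u^c}Ke^{-\theta v}d\lambda=o(J(u)),\qquad\int_{B_u^c}P(L_n(b)\ge v)\,\lambda(db)=o(nJ(u)).$$

*Moreover, $\lambda(B_u)\le Ce^{\delta u}$, and $J(u+t)/J(u)\to e^{-\theta_*t}$ locally uniformly in $t$.*

**Proof.** Use (2.6) and (2.7), with $t=\theta_*+\delta$ on $\{\theta>\theta_*+\delta\}$ and $t=\theta_*$ on $\{q<e^{-\delta u}\}$. By Lemma 2.4, the first integral and $1/n$ times the second are at most $Cue^{-\theta_*u-\delta u/2}$. Now apply (2.10).

The bound on $\lambda(B_u)$ follows from $\int_Bq\,d\lambda\le C\int\omega\,d\lambda\le C$. The last claim follows from the first, since $\theta\to\theta_*$ uniformly on $B_u$. $\square$

Let $\tau(x)=\inf\{k\ge0:W_k\ge x\}$ and

$$g_b(x)=e^{\theta x}P(\tau(x)<\infty)=\tilde Ee^{-\theta(W_{\tau(x)}-x)}.$$

Then $g_b\le1$ everywhere, and $g_b(x)\ge e^{-\theta/2}$ for $x>0$. The ladder height renewal process with initial delay $Y$ is stationary. Its overshoot over any level therefore has the law of $Y$, which gives

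$$Eg_b(x-Y)=\chi(b),\qquad x>1/2.\tag{2.11}$$

**Lemma 2.6.** *Assume (N). If $\theta(b_k)\to\theta_*$ and $x_k\to\infty$, then $g_{b_k}(x_k)-\chi(b_k)\to0$.*

**Proof.** We pass to subsequences freely. Put $f_k(x)=g_{b_k}(x_k+x)$. The functions $e^{-\theta(b_k)x}f_k(x)$ are nonincreasing and locally bounded. By Helly's theorem, $f_k\to f$ at the continuity points of a bounded function $f$ for which $e^{-\theta_*x}f(x)$ is nonincreasing.

Run the walk under $\tilde P_{b_k}$ for an independent Poisson number of steps with mean $1/q(b_k)$. Let $\mu_k$ be the law of its final position. By Lemma 2.3 and Kolmogorov's inequality, both this position and the maximum of the path are tight. We may assume $\mu_k\Rightarrow\mu_\infty$. By (N),

$$|\hat\mu_\infty(t)|=\lim_k\exp\{-\tilde E_{b_k}(1-\cos tw)/q(b_k)\}<1,\qquad t\ne0.$$

With probability tending to one, the path does not reach $x_k+x$. The Markov property thus gives $f_k(x)-(f_k*\mu_k)(x)\to0$. Hence $f=f*\mu_\infty$ off a countable set.

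The theorem of Choquet and Deny (1960) states that a bounded measurable solution of this equation is constant a.e., provided $\mu_\infty$ is not concentrated on a lattice $h\mathbb Z$. By the monotonicity above, $f$ is therefore constant and the convergence is locally uniform. Since $0<Y<1/2$, (2.11) completes the proof. $\square$

**Lemma 2.7.** *Uniformly for $b\in B_u$, the ratio $P(L_N(b)\ge v)/(NKe^{-\theta v})$ eventually lies in a fixed interval $[c,C]$. Under (N) it tends to $1$.*

**Proof.** Let $\tau_-=\inf\{k\ge1:W_k\le0\}$ and $\varrho=P(\tau(v)<\tau_-)$. Under $\tilde P$, the process $e^{-\theta W_k}$ is a martingale. So the walk returns to $(-\infty,0]$ from a height at least $v/2$ with $\tilde P$-probability at most $e^{-\theta v/2}$. Changing measure and stopping at $\tau(v/2)$, we obtain

$$e^{\theta v}\varrho=\tilde E\big[g_b(v-W_{\tau(v/2)});\ \tau(v/2)<\tau_-\big]+O(e^{-\theta v/2}),$$

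$$\tilde P(\tau(v/2)<\tau_-)=p_1+O(e^{-\theta v/2}).$$

By (2.6), $p_0,p_1\ge cq\ge ce^{-\delta u}$, so the error terms are negligible. Thus $\varrho\asymp p_1\chi e^{-\theta v}$. Under (N), Lemma 2.6 gives $\varrho\sim p_1\chi e^{-\theta v}$.

Let $Z_k=\max_{0\le i\le k}W_b(i,k]$. By time reversal and (2.4),

$$p_0\le P(Z_k=0)\le p_0+(1-cq)^k.$$

Decompose $\{L_N\ge v\}$ according to the last zero of $Z$ before $Z$ first reaches $v$. This gives

$$P(L_N\ge v)\le\varrho\sum_{k<N}P(Z_k=0)\le\varrho\,(Np_0+C/q).$$

Keeping only the excursions that start by time $N-N_0$ and reach $v$ within $N_0$ steps, we also get

$$P(L_N\ge v)\ge(N-N_0)\big(p_0-P(L_N\ge v)\big)\big(\varrho-(1-cq)^{N_0}\big).$$

Here $Nq^2\to\infty$ and $(1-cq)^{N_0}\le\exp(-ce^{\delta u})=o(\varrho)$. Also $P(L_N\ge v)=o(p_0)$ by (2.7). Hence $P(L_N\ge v)\sim Np_0\varrho$, and (2.5) finishes the proof. $\square$

The next lemma is the main step. It says that when the score for a single $b\in B_u$ is large, the interval maximizing $G$ is nearly optimal for that $b$. Let $I^*\subset(0,N]$ be an interval with $G_{I^*}=M_N$.

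**Lemma 2.8.** *For each $\varepsilon>0$, uniformly for $b\in B_u$,*

$$P\big(L_N(b)\ge v,\ W_b(I^*)<L_N(b)-2\varepsilon\big)=o(NKe^{-\theta v}).$$

**Proof.** Let $(i_1,j_1]$ maximize $W_b$, and let $(i_2,j_2]$ maximize $G$, among the subintervals of $(0,N]$. Then

$$L_N(b)-W_b(i_2,j_2]=(W_{i_2}-W_{i_1})+(W_{j_1}-W_{j_2}).$$

Reversing the sample exchanges the two brackets. Let $\mathcal E$ be the event that $W_{i_2}-W_{i_1}>\varepsilon$ for some choice of the two maximizers. Since $K\asymp q$, it suffices to prove

$$P(L_N\ge v,\ \mathcal E)=o(Nqe^{-\theta v}).\tag{2.12}$$

*Step 1: change of measure.* Let $h=\lceil1/q\rceil$. By Doob's inequality and Lemma 2.3,

$$E\max_{0\le k\le h}e^{2\theta W_k}\le4(1+Cq)^h\le C.\tag{2.13}$$

So the probability that $W_b\ge v$ on some interval shorter than $h$ is at most $CNe^{-2\theta v}$, which is negligible in (2.12).

For $a\in h\mathbb Z\cap[0,N]$ put

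$$U_a=\max_{0\le k\le\min(h,a)}W_b(a-k,a],\qquad\tau_a=\inf\{k\ge a:U_a+W_b(a,k]\ge v\}.$$

If $W_b\ge v$ on an interval of length at least $h$, then $\tau_a\le N$ for some $a$.

Define a measure $\mathbb Q_a$ as follows. The variables $X_j$, $j\le a$, keep their original law. The subsequent ones are read from an independent infinite $\tilde P$-sequence until time $\tau_a$. After that time they are fresh copies of $X$. By the Cauchy–Schwarz inequality and (2.13),

$$P(\tau_a\le N,\ \mathcal E)\le e^{-\theta v}E_{\mathbb Q_a}\big[e^{\theta U_a};\tau_a\le N,\ \mathcal E\big]\le Ce^{-\theta v}\mathbb Q_a(\tau_a\le N,\ \mathcal E)^{1/2}.$$

There are at most $2Nq$ values of $a$. It remains to show that $\mathbb Q_a(\tau_a\le N,\mathcal E)\to0$ along arbitrary sequences $b=b(u)\in B_u$ and $a=a(u)$. In the rest of this proof, $o_P$ and $O_P$ refer to $\mathbb Q_a$, and $y_j=bX_j$.

*Step 2: locating the two maximizers.* Apply Lemma 2.3 and Kolmogorov's inequality to the infinite tilted sequence. Uniformly over intervals $A\subset(a,a+2u/m]$,

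$$\sum_Ay_j=2m|A|+o_P(u),\qquad\sum_Ay_j^2=2m|A|+o_P(u).\tag{2.14}$$

In particular $W_b(A)=m|A|+o_P(u)$. Since $U_a=O_P(1)$, it follows that $m(\tau_a-a)=u+o_P(u)$.

Fix $\eta>0$. For each such $A$, a change of measure and (2.8) give

$$\begin{aligned}\tilde P\big(G_A\ge m|A|+2\eta u,\ W_b(A)\le m|A|+\eta u\big)&\le e^{\theta(m|A|+\eta u)}P(G_A\ge m|A|+2\eta u)\\&\le e^{-\theta_*\eta u+o(u)}.\end{aligned}$$

Here we used $m|A|\le2u$, $\theta-\theta_*\le\delta$ and $|A|\le e^{o(u)}$. There are only $e^{o(u)}$ such intervals. Hence $G_A\le m|A|+o_P(u)$ uniformly over intervals $A\subset(a,\tau_a]$. For intervals inside $(0,a]$ or $(\tau_a,N]$, (2.8) gives $G_A=o_P(u)$ uniformly, because $\log N=o(u)$.

Now work on $\{\tau_a\le N\}$. There $L_N\ge v$, so $G\ge v$ on both maximizing intervals. By subadditivity of $G$, each of them covers a proportion $1-o_P(1)$ of $(a,\tau_a]$. With probability tending to one, each therefore contains $k_0=a+\lfloor u/(2m)\rfloor$ in its interior, and $k_0<\tau_a$.

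Define $r$ by $b_{(i_2,j_2]}=rb$. Split $(i_2,j_2]$ at $a$ and $\tau_a$, and bound $W_{rb}$ by $G$ on the two outer pieces. By (2.14),

$$v\le W_{rb}(i_2,j_2]\le u\{2r-r^2+(1+r^2)o_P(1)\}.$$

Hence $r=1+o_P(1)$, and we may assume $0.9\le r\le1.1$.

*Step 3: comparing the left endpoints.* Put $W_k'=W_{rb}(0,k]$. By (1.1), the interval $(i_2,j_2]$ maximizes $W_{rb}$. Thus, over $0\le k\le k_0$, the index $i_1$ minimizes $W_k$ and the index $i_2$ minimizes $W'_k$.

Let $i$ be either index, and let $D$ be the interval between $i$ and $a$. We claim that

$$\Big|\sum_Dy_j\Big|+\sum_Dy_j^2=O_P(1).\tag{2.15}$$

Suppose first that $i<a$. Minimality gives $\sum_Dy_j\ge0.45\sum_Dy_j^2$. Therefore

$$\frac15\sum_Dy_j\le\frac12\sum_Dy_j-\frac18\sum_Dy_j^2\le\sup_{k\le a}W_{b/2}(k,a].$$

The right side is $O_P(1)$ by (2.3), since $\theta(b/2)\ge\theta_*$.

Suppose next that $i>a$. Minimality gives $\sum_D(y_j-0.55y_j^2)\le0$. These tilted summands have mean at least $0.8m$ and variance at most $Cm$. By the Hájek–Rényi inequality, the probability that some partial sum of length at least $x/m$ is nonpositive is at most $C/x$. So $m|D|=O_P(1)$, and Kolmogorov's inequality yields (2.15).

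Finally, $W'_{i_2}\le W'_{i_1}$ implies

$$W_{i_2}-W_{i_1}\le(W_{i_2}-W'_{i_2})-(W_{i_1}-W'_{i_1}).$$

Up to sign, the right side is the sum of $(1-r)y_j-(1-r^2)y_j^2/2$ between $i_1$ and $i_2$. It is $o_P(1)$ by (2.15). This proves (2.12). $\square$

**Lemma 2.9.** *As $u\to\infty$, $P(M_N\ge u)\asymp N\Lambda(u)$. Under (N), $P(M_N\ge u)\sim N\Lambda(u)$.*

**Proof.** Let $v=u+t$ with $t$ fixed. By (2.1) and Fubini's theorem,

$$E\Psi(M_N,v)=\int P(W_b(I^*)\ge v)\,\lambda(db).$$

Lemmas 2.5 and 2.8 then show that, for every $\varepsilon>0$,

$$\int P(L_N\ge v+2\varepsilon)\,d\lambda-o(NJ(u))\le E\Psi(M_N,v)\le\int P(L_N\ge v)\,d\lambda.$$

Let $\nu_u$ be the law of $M_N-u$ divided by $N\sqrt uJ(u)$, and put $f_u(x,t)=\sqrt u\,\Psi(u+x,u+t)$. Under (N), Lemmas 2.5 and 2.7 give, on letting $\varepsilon\to0$,

$$\int f_u(x,t)\,\nu_u(dx)\to e^{-\theta_*t},\qquad t\in\mathbb R.\tag{2.16}$$

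Without (N), the lower and upper limits lie between $ce^{-\theta_*t}$ and $Ce^{-\theta_*t}$, with $c,C$ independent of $t$.

The kernel has three properties, all immediate from the integral in (2.1).

- We have $f_u(x,t)\to2\sqrt{(x-t)^+}$ locally uniformly.
- For large $u$, $f_u(x,t)\ge1$ whenever $x\ge t+1$.
- For fixed $s\ge\max(|t|,1)$ and large $u$, $f_u(x,t)\le4f_u(x,s)$ whenever $x\ge2s$.

The second property gives $\limsup\nu_u[t+1,\infty)\le Ce^{-\theta_*t}$. The third gives

$$\limsup_{u\to\infty}\int_{x\ge2s}f_u(x,t)\,\nu_u(dx)\le Ce^{-\theta_*s}.\tag{2.17}$$

Take $t=0$ and $s$ large. Since $f_u(\cdot,0)$ vanishes on $(-\infty,0]$ and is bounded on $[0,2s]$, we get $\liminf\nu_u[0,\infty)>0$. This proves the first assertion.

Under (N), (2.16) and (2.17) show that every vague limit point $\nu$ of $\nu_u$ satisfies

$$\int2\sqrt{(x-s)^+}\,\nu(dx)=e^{-\theta_*s},\qquad s\in\mathbb R.$$

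Multiply by $(s-t)^{-1/2}$ and integrate over $s>t$. The result is

$$\pi\int(x-t)^+\nu(dx)=(\pi/\theta_*)^{1/2}e^{-\theta_*t}.$$

Differentiating gives $\nu(t,\infty)=(\theta_*/\pi)^{1/2}e^{-\theta_*t}$. No mass escapes to $+\infty$, so $\nu_u[0,\infty)\to(\theta_*/\pi)^{1/2}$, as required. $\square$

**Proof of Theorem 1.1.** (a) By Lemma 2.1, for each $t>0$ there is $b$ with $\varphi_b(t)>1$. Put $\kappa=t^{-1}\log\varphi_b(t)>0$. If $w(bX)$ is constant, then $M_n\ge\kappa n$.

Otherwise, the walk $W_k-\kappa k$ has positive drift after tilting by $e^{t(w-\kappa)}$. Its overshoots are at most $1/2$. So, under $P$, it reaches $(2t)^{-1}\log n$ within $C\log n$ steps with probability at least $cn^{-1/2}$. Using independent blocks of this length, we get $P(M_n\ge(2t)^{-1}\log n)\to1$. Since $t$ is arbitrary, (a) follows.

(b) and (c). By (2.9), $u_n$ exists for large $n$ and $u_n\sim\theta_*^{-1}\log n$. Let $u,n\to\infty$ with $n\Lambda(u)\to s\in(0,\infty)$. Then $n/N\to\infty$. Cut $(0,n]$ into consecutive blocks of length $N$, and let $M_n'$ be the maximum of $G$ over the intervals contained in a block.

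Apply (2.2) to the remaining intervals. For $b\notin B_u$, use Lemma 2.5. For $b\in B_u$, use (2.4) on the intervals longer than $N_0$. Each of the others lies within distance $N_0$ of a block boundary, and there we use (2.7). Together with (2.10), this gives

$$P(M_n\ge u>M_n')\le\sqrt u\Big\{o(nJ(u))+Cne^{\delta u}\exp(-ce^{\delta u})+C\frac{nN_0}Nue^{-\theta_*u}\Big\}=o(1).$$

The blocks are independent, so

$$P(M_n<u)=\{1-P(M_N\ge u)\}^{n/N}+o(1).$$

By Lemma 2.9, all limit points lie in $[e^{-Cs},e^{-cs}]$. Under (N), the limit is $e^{-s}$.

For $u=u_n+t/\theta_*$, Lemma 2.5 gives $n\Lambda(u)\to e^{-t}$. This proves tightness and the Gumbel limit. Taking $n=\lfloor s/\Lambda(u)\rfloor$ instead gives the exponential limit of $\Lambda(u)\zeta(u)$. Finally, $P(\zeta(u)>jn)\le P(\zeta(u)>n)^j$ gives uniform integrability, and hence convergence of the means. $\square$

**Proof of Theorem 1.2.** Take $\mu=0$. Choose $z(s)$, regularly varying of index $1/\alpha$, with $sl(z(s))\sim z(s)^2$. Then $S_{(0,n]}$ and $V_{(0,n]}$ are $O_P(z(n))$. Fix $\beta\in(1/\alpha,1)$ and a small $\gamma>0$. Call a set an *arc* if it is an interval or the complement of one. There are at most $2n^2$ arcs.

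We first bound $V_A$ from below. Choose $\eta>0$ with $P(|X|\le\eta)^\gamma\le e^{-3}$. With probability tending to one, $V_A\ge\eta$ for all arcs with $|A|\ge\gamma\log n$.

Next, let $|A|\ge k_1\log n$ with $k_1$ large, and put $z=z(|A|/(32\log n))$. The sum $\sum_AX_i^2I(|X_i|\le z)/z^2$ has terms in $[0,1]$ and mean at least $24\log n$. By Chernoff's bound, $P(V_A^2<12z^2\log n)\le n^{-3}$.

Combine these two facts with Potter's bound $z(n)/z(s)\le C(n/s)^\beta$. With probability tending to one, all arcs with $|A|\ge\gamma\log n$ satisfy

$$\Delta_A:=\frac{|A|z(n)}{nV_A}\le C\Big(\frac{|A|}n\Big)^{1-\beta}(\log n)^{\beta-1/2}.\tag{2.18}$$

Put $R_A=S_A/V_A$ and $\hat R_A=Q_A^{-1/2}\sum_A(X_i-\bar X)$. Compare the vectors $(X_i)_{i\in A}$ and $(X_i-\bar X)_{i\in A}$, and their normalizations to unit length. Uniformly in $A$,

$$|\hat R_A-R_A|+|Q_A^{1/2}/V_A-1|\le3|A||\bar X|/V_A=O_P(1)\Delta_A.\tag{2.19}$$

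For $|I|=k$ we also have

$$T_{I,n}=\frac n{n-k}\hat R_I\Big(1+\frac{k^2Q_{I^c}}{(n-k)^2Q_I}\Big)^{-1/2},\qquad|T_{I,n}|\le|\hat R_I|+|\hat R_{I^c}|.\tag{2.20}$$

We consider three ranges of $k$.

If $k<\gamma\log n$, then $R_I^2,\hat R_I^2\le k$. So $G_I$ and $T_{I,n}^2/2$ are both at most $\gamma\log n$ for large $n$.

If $\gamma\log n\le k\le n^{1-\gamma}$, then $\Delta_I\le Cn^{-c}$. Also $Q_{I^c}\le V_{(0,n]}^2$ and $M_n=O_P(\log n)$. Hence (2.19) and (2.20) give $T_{I,n}^2/2-G_I=o_P(1)$ uniformly.

For $k>n^{1-\gamma}$, let $\mathcal A$ consist of the intervals having an endpoint at $n$ or at a multiple of $\lfloor n^{1-\gamma}\rfloor$. Both $I$ and $I^c$ are disjoint unions of at most two members of $\mathcal A$. Put $x=(\gamma+2\gamma/\theta_*)\log n$.

If $G_A\ge x$, then $|A|\ge\gamma\log n$, so we may assume $\eta\le V_A\le n^2$. Then $W_b(A)\ge1$ forces $n^{-3}\le|b|\le n$. By (2.2) and (2.3),

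$$P\Big(\max_{A\in\mathcal A}G_A\ge x\Big)\le Cn^\gamma\sqrt x\,e^{-\theta_*x}\log n+o(1)\to0.$$

So $G_I,G_{I^c}\le2x$ with probability tending to one. By (2.18) and (2.19), $\hat R_A-R_A=o_P(\sqrt{\log n})$ for arcs with $|A|\ge\gamma\log n$. For shorter arcs, $\hat R_A^2\le\gamma\log n$. Thus (2.20) gives $T_{I,n}^2\le C\gamma\log n$ throughout this range, with probability tending to one. Here $C$ does not depend on $\gamma$.

Since $M_n/\log n\to1/\theta_*$ in probability, for small $\gamma$ both maxima are attained in the middle range with probability tending to one. Hence $\hat M_n-M_n\to0$ in probability, and Theorem 1.1 applies. $\square$

**Proof of Theorem 1.3.** Take $\mu=0$ and $\gamma=1/20$, and let $\mathcal B_n=\{n^{-\gamma}\le|b|\le n^\gamma\}$. Hats denote quantities computed from the centered empirical law. Let $F$ be the distribution function of $X$, and $F_n$ its uncentered empirical version. We work on the event

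$$\sup_x|F_n(x)-F(x)|+|\bar X|\le n^{-1/3},$$

whose probability tends to one. If $f$ has total variation and Lipschitz constant at most $s$, then

$$|\hat Ef(bX)-Ef(bX)|\le2sn^{\gamma-1/3},\qquad b\in\mathcal B_n.\tag{2.21}$$

This applies, with $s\le C$, to $e^{tw}$ and $we^{tw}$ for $t\in[\theta_*/4,3\theta_*]$. Since $X$ takes both signs, and $|w(y)|\ge|y|$ for $y<0$, both $q(b)$ and $E\min(w^2,1)$ are at least $cn^{-2\gamma}$ on $\mathcal B_n$.

First let $b\in\mathcal B_n\setminus B$. Then $\varphi_b(2\theta_*)\le1$, so

$$2\{1-\varphi_b(\theta_*)\}\ge E(1-e^{\theta_*w})^2\ge cn^{-2\gamma}.$$

By convexity, $\varphi_b(3\theta_*/2)\le1-cn^{-2\gamma}$. So (2.21) gives $\hat\theta(b)\ge3\theta_*/2$. The first bound in (2.6) and the bound $\int\omega\,d\lambda\le1$ hold for any law. Hence these $b$ contribute at most $Ce^{-3\theta_*u/2}=o(J(u))$ to the estimated integral.

Now let $b\in\mathcal B_n\cap B$. By Lemma 2.3 and convexity,

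$$\varphi_b(\theta+s)\ge1+cqs,\qquad\varphi_b(\theta-s)\le1-cqs,\qquad0\le s\le\theta/2.$$

Therefore $|\hat\theta-\theta|\le Cn^{3\gamma-1/3}$. It follows that $\hat m/m\to1$ and $\hat\varphi_b(\hat\theta/2)\le1-cq$.

Write $a_k=E\min(1,e^{\theta W_k})$. Since $\min(1,e^z)\le e^{z/2}$, both $a_k$ and $\hat a_k$ are at most $(1-cq)^k$. The terms with $k>n^{3\gamma}$ in (1.2) are thus negligible for both laws.

For smaller $k$, replace the summands of $W_k$ one at a time. For $z\le\theta k/2$, the function $y\mapsto\min(1,e^{z+\theta w(y)})$ has variation at most $2$ and Lipschitz constant at most $C\sqrt k$. So (2.21) gives

$$|\hat a_k-a_k|\le C\big(k^{3/2}n^{\gamma-1/3}+|\hat\theta-\theta|\big).$$

Since $11\gamma/2<1/3$, we conclude that $\hat K/K\to1$ and $(\hat\theta-\theta)\log n\to0$, uniformly on $\mathcal B_n\cap B$. Also $\hat\theta_*\to\theta_*$.

For $u=u_n+O(1)$, we have $B_u\subset\mathcal B_n\cap B$ for large $n$, because $B$ is bounded and $q(b)\le|b|E|X|$. Lemma 2.5 then gives $\hat\Lambda_n(u)/\Lambda(u)\to1$ uniformly for such $u$. Consequently,

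$$n\hat\Lambda_n(\hat M_n)=(1+o_P(1))\exp\{-\theta_*(\hat M_n-u_n)\}.$$

By Theorem 1.2, the right side converges in law to a standard exponential variable. $\square$

**Proof of Corollary 1.1.** In DAN, as $b\to0$, we have $q(b)\sim b^2l(1/|b|)$ and $E\min(|y|^3,|y|)=o(q(b))$. Taylor's formula and $EX=0$ give, uniformly for $t\in[1/2,2]$,

$$\varphi_b(t)-1=\{t(t-1)/2+o(1)\}q,\qquad\varphi_b'(t)=\{t-1/2+o(1)\}q.$$

Hence

$$\theta(b)\to1,\qquad m\sim q/2,\qquad\theta(b)-1=(2+o(1))\{1-\varphi_b(1)\}/q.\tag{2.22}$$

This proves the opening assertion. Under (i), $\varphi_b(1)-1\sim-b^3EX^3/3$. This is positive for small $b$ of one sign, so $\theta_*<1$.

For each $\varepsilon>0$ we have $\tilde P(w>\varepsilon)=o(q)$, while $\tilde E\tau(1)\le3/(2m)$ by Wald's identity. So the $\tilde P$-probability of a step larger than $\varepsilon$ up to time $\tau(1)$ tends to zero. Thus $g_b\to1$ uniformly on $(0,1]$. By (2.11) and (2.5), $K(b)\sim q(b)/2$.

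Now let $X$ be symmetric. Then $1-\varphi_b(1)=Eh_0(bX)>0$, so $\theta(b)>1=\theta_*$ for every $b\ne0$. By Lemma 2.2, (N) holds, and $\theta$ is bounded away from $1$ outside every neighborhood of $0$. The asymptotics of $J$ are therefore determined by small $b$.

If $EX^4<\infty$, then $Eh_0(bX)\sim b^4EX^4/12$. If $P(|X|>x)\sim cx^{-p}$ with $2\le p<4$, integration by parts gives $Eh_0(bX)\sim c\kappa_p|b|^p$.

In the finite variance cases, (2.22) thus gives $\theta(b)-1\sim a|b|^{p-2}$. For (ii), take $p=4$ and $a=EX^4/(6\sigma^2)$. It follows that

$$e^uJ(u)\sim\sigma^2\int_0^\infty be^{-aub^{p-2}}db=\frac{\sigma^2}2\,\Gamma\Big(\frac p{p-2}\Big)(au)^{-2/(p-2)}.$$

For $p=2$, put $s=\log(1/|b|)$. Then $K\sim cse^{-2s}$ and $\theta-1\sim\kappa_2/s$, so

$$\log\{e^uJ(u)\}\sim-\min_{s>0}(2s+\kappa_2u/s)=-(8\kappa_2u)^{1/2}.$$

Solving $n\Lambda(u)=1$ in each case gives the stated expansions. $\square$
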